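# How often do all orders of the divergence spectrum agree by chance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Jensen-Shannon divergences compare texts through a spectrum of orders $\alpha$, and one pair of texts looks unambiguously closer than another when every order says so. Here we compute the probability that this happens by chance, when the two pairs are statistically equivalent and word frequencies follow Zipf's law with exponent $\gamma$. For texts of size $N$, and a range of orders surrounding a critical value $\alpha_c$, it is $(\log N)^{-3/8+o(1)}$. The critical order depends on the source of randomness. It is $1+1/(2\gamma)$ for samples of one language, $1/2+1/(2\gamma)$ for repeated measurements of a replacement of words, and $1/(2\gamma)$ for random replacements in a vocabulary of $N$ words. The exponent $3/8$ is the same in all three cases and for all $\gamma$. We also show that, for samples of one language, the verdicts of $\alpha=1$ and $\alpha=2$ become independent, and every ranking of the pairwise divergences occurs at some order near $\alpha_c$.

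## I. Introduction

Word frequencies range over many orders of magnitude, so the similarity of two texts depends on which frequencies are emphasized. Gerlach, Font-Clos and Altmann [1] addressed this with a normalized spectrum of divergences $\tilde D_\alpha$, and derived the scaling of its bias and variance at each fixed order. The spectrum has since been used to compare authors, periods and scientific disciplines [2–4].

Conclusions are often drawn from the whole curve. In Ref. [1], the change of English from 1850 to 1950 exceeds the change in either half of that period at every order shown. The two halves, in contrast, are ranked one way by $\alpha=1$ and the other way by $\alpha=2$. What would we see if two changes were really of the same size? How likely is it that all orders agree? Does a larger database make agreement more or less likely? Error bars at single orders cannot answer these questions, which concern a continuum of correlated comparisons.

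In this paper we answer them by relating the spectrum to a persistence problem, that is, to the probability that a random function keeps its sign. For random polynomials, Dembo, Poonen, Shao and Zeitouni [5] reduced this problem to a stationary Gaussian process. The exponent of that process was obtained by Poplavskyi and Schehr [6] and by FitzGerald, Tribe and Zaboronski [7]. The same process describes random Dirichlet series near their abscissa of convergence, for which local limit theorems [8], mean numbers of real zeros [9] and strong approximations [10] are known. Those results describe typical behavior, whereas we need the probability of a rare event. We know of no earlier calculation of it, either for divergence spectra or for Dirichlet polynomials with independent coefficients.

## II. Definition

For $x,y\ge0$ let

$$d_\alpha(x,y)=\frac1{\alpha-1}\left[\frac{x^\alpha+y^\alpha}2-\Big(\frac{x+y}2\Big)^\alpha\right],\qquad m_\alpha(x,y)=\frac{c_\alpha}2(x^\alpha+y^\alpha),\tag{1}$$

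where $c_\alpha=(1-2^{1-\alpha})/(\alpha-1)$ and $\alpha=1$ is defined by continuity. Note that $m_\alpha(x,y)=d_\alpha(x,0)+d_\alpha(0,y)$. The normalized divergence of Ref. [1] is

$$\tilde D_\alpha(\mathbf p,\mathbf q)=\frac{\sum_i d_\alpha(p_i,q_i)}{\sum_i m_\alpha(p_i,q_i)}.\tag{2}$$

For texts of equal size it is estimated by inserting word counts in Eq. (2). We assume positive frequencies obeying

$$p_i\propto i^{-\gamma}\,[1+O(i^{-\kappa})],\qquad\gamma>1,\quad\kappa>0,\tag{3}$$

which includes the Zipf-Mandelbrot law and double power laws.

A text of size $N$ is generated in one of two ways. A text of *fixed length* consists of $N$ independent draws. In a text with *independent counts*, as in Ref. [1], the counts $x_i$ are independent non-negative integers with means $\lambda_i=Np_i$, and their laws depend only on $N$ and the rank $i$. In this second model we put $g_i=(x_i-\lambda_i)/\sqrt{\lambda_i}$ and require, for some $v>0$ and all $m\geq 1$,

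$$\begin{aligned}
\lambda_i\ge1:&\quad \mathbb E|g_i|^m\le C_m,\quad c\le\mathbb Eg_i^2=v+O(\lambda_i^{-1}+p_i),\quad\mathbb Eg_i^4=3v^2+O(\lambda_i^{-1}+p_i);\\
\lambda_i<1:&\quad \mathbb Ex_i^m\le C_m\lambda_i.
\end{aligned}\tag{4}$$

Here and below $c$, $C$ and $C_m$ are positive constants, independent of rank and size, that may change from line to line.

Equation (4) holds for binomial and Poisson counts. It also holds for compound Poisson counts whose fixed jump law has all moments. These describe bursts of usage, or a fixed number of generations of neutral copying with Poisson offspring.

We consider three ways of producing two statistically equivalent divergences. All sampled texts are independent.

**(i) Common source.** Texts 1, 2, 3 are sampled from $\mathbf p$. We compare the pairs $(1,2)$ and $(2,3)$.

**(ii) Repeated measurement.** As in the toy model of Ref. [1], $\mathbf q$ is obtained from $\mathbf p$ by replacing the words with ranks in a set $I^*$ by new words. We assume $\emptyset\ne I^*\ne\mathbb N$ and $|I^*\cap[1,n]|=fn+O(n^{1-\kappa})$ for some $f\in[0,1]$. Texts 1, 3 are sampled from $\mathbf p$ and texts 2, 4 from $\mathbf q$. We compare $(1,2)$ and $(3,4)$.

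**(iii) Random turnover.** The frequencies $p_i\propto i^{-\gamma}$, $i\le N$, are known exactly. Here $N$ is the vocabulary size and any $\gamma>0$ is allowed. In each of two periods, each word is independently replaced by a new one with probability $f\in(0,1)$. We compare the changes in the two periods.

In each case $\Delta(\alpha)$ is the first normalized divergence minus the second. For an interval of orders $\mathcal I$, the probability of chance agreement is

$$P_N(\mathcal I)=\mathbb P\big(\Delta(\alpha)\ne0\text{ for all }\alpha\in\mathcal I\big)=2\,\mathbb P(\Delta>0\text{ on }\mathcal I).\tag{5}$$

## III. Interpretation

Case (iii) shows where the answer comes from. This section is only a guide, and the proofs are in the appendices.

Put $\gamma\alpha=1/2+s$. Up to a positive factor, $\Delta$ equals

$$\sum_{i\le N}\xi_i\,i^{-1/2-s},\tag{6}$$

with independent symmetric $\xi_i\in\{-1,0,1\}$. For $s>0$ the most frequent words decide the sign, and for $s<0$ the rarest words do. At $s=0$ every decade of ranks contributes the same variance. In the variable $u=\log i$, the sum therefore resembles an integral of $e^{-su}$ against white noise.

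For $1/\log N\ll s\ll1$ this integral is close to

$$Y(s)=\int_0^\infty e^{-su}\,dB_u,\tag{7}$$

where $B$ is a Brownian motion. In the variable $t=\log s$, the normalized process $Y$ is stationary with correlation $\operatorname{sech}[(t-t')/2]$. The normalized power series $\sum_k a_kz^k$, with independent standard Gaussian coefficients, has the same correlation at $z=\tanh(t/2)$.

By Ref. [7], that series has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a positive constant times $\epsilon^{3/8}$. Hence

$$\mathbb P(Y>0\text{ on }[s_1,s_2])=(s_2/s_1)^{-3/16+o(1)},\qquad s_2/s_1\to\infty.\tag{8}$$

Keeping the sign for $s>0$ should thus cost $(\log N)^{-3/16}$. For $s<0$ the ranks are read from the rare end, which gives an independent copy of $Y$ and a second such factor.

## IV. Finite-size scaling

### A. Agreement of all orders

The random contribution of rank $i$ scales as $p_i^{\alpha-\theta}$, with $\theta$ given in Tab. I. The critical order is therefore $\alpha_c=\theta+1/(2\gamma)$. Its three values are the three thresholds found in Ref. [1] for the variance of the unnormalized divergence $D_\alpha$.

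| Case | $\theta$ | $\alpha_c$ | Threshold in Tab. II of Ref. [1] |
|---|---|---|---|
| (i) Common source | $1$ | $1+1/(2\gamma)$ | $\alpha_2^{\mathbb V}$ for $\mathbf p=\mathbf q$ |
| (ii) Repeated measurement | $1/2$ | $1/2+1/(2\gamma)$ | $\alpha_2^{\mathbb V}$ for $\mathbf p\ne\mathbf q$ |
| (iii) Random turnover | $0$ | $1/(2\gamma)$ | $\alpha_1^{\mathbb V}$ |

*Table I. Critical orders.*

**Theorem 1.** *Let $\mathcal I$ be a compact interval of positive length. In cases (i) and (ii), let it lie in the range $(1/\gamma,\infty)$ of finite entropies, and allow either model of text. In case (iii), let it lie in $[0,\infty)$. As $N\to\infty$,*

$$P_N(\mathcal I)=\begin{cases}(\log N)^{-3/8+o(1)},&\alpha_c\text{ in the interior of }\mathcal I,\\ (\log N)^{-3/16+o(1)},&\alpha_c\text{ an endpoint of }\mathcal I.\end{cases}\tag{9}$$

*If $\alpha_c\notin\mathcal I$, then $\liminf P_N(\mathcal I)>0$.*

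### B. Disagreement between orders

The next result shows how far the orders disagree.

**Theorem 2.** *(a) Fix $\alpha_1>\alpha_c>\alpha_2$ in the range allowed above. In cases (i) and (ii) with independent counts, and in case (iii), the signs of $\Delta(\alpha_1)$ and $\Delta(\alpha_2)$ converge in law to two independent fair signs.*

*(b) Sample a fixed number $n\ge3$ of texts from $\mathbf p$, in either model. With probability tending to one, each of the $\binom n2!$ strict rankings of their pairwise divergences $\tilde D_\alpha$ occurs at some order with $|\alpha-1-1/(2\gamma)|\le(\log N)^{-1/2}$.*

### C. General statement

With sampling, the coefficients in Eq. (6) become random functions of $s$ whose laws vary with rank and size. We therefore prove a statement that allows for this. Write $\|\cdot\|_m$ for the $L^m$ norm.

Let $I_0$ be a compact interval with $0$ in its interior, and let $\Omega$ be a bounded complex neighborhood of $I_0$. For each integer $V$, let $X_1,\dots,X_V,X_\infty$ be independent random analytic functions on $\Omega$. Each is real on $I_0$ and has the same law as its negative. Put

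$$X_i(s)=i^{-1/2-s}\xi_i(s),\qquad F=\sum_{i\le V}X_i+X_\infty,\qquad W(s)=1+V^{-\operatorname{Re}s},\qquad\ell=\log V.$$

We assume the following, with $v_0,\kappa,c_0>0$ independent of $V$.

* **(H1)** For all $m$, $\|\sup_\Omega|\xi_i|\|_m\le C_m$, and $\|X_\infty(s)\|_m\le C_mV^{-\operatorname{Re}s}$ on $\Omega$.
* **(H2)** For $1\le a<b\le V$, $\sum_{a<i\le b}\mathbb E\xi_i(0)^2/i=v_0\log(b/a)+O(a^{-\kappa}+(b/V)^\kappa)$.
* **(H3)** For $i\le V$, $\mathbb P(\xi_i\ge c_0\text{ on }I_0)\ge c_0$.

**Proposition.** *Let $I\subset I_0$ be a compact interval of positive length. Put $\chi=3/8$ if $0$ is interior to $I$, and $\chi=3/16$ if $0$ is an endpoint. There is $c>0$ such that, for every $0<\epsilon<1/4$,*

$$\mathbb P(F\ge cW\text{ on }I)\ge\ell^{-\chi-o(1)},\tag{10}$$

$$\mathbb P(F\ge-\ell^\epsilon W\text{ on }I)\le\ell^{-(1-4\epsilon)\chi+o(1)}.\tag{11}$$

*If $0\notin I$, the probability in Eq. (10) is bounded below for large $V$. All of this remains true if finitely many fixed terms $X_i$, $i<\infty$, are deleted from $F$.*

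The proof is in Appendix A. Case (iii) of Theorem 1 follows at once from Eq. (6), with $V=N$ and $X_\infty=0$. Appendix B treats independent counts, Appendix C proves Theorem 2, and Appendix D treats fixed lengths.

## V. Consequences for real data

*Reversal between $\alpha=1$ and $\alpha=2$.* In case (i), $1<\alpha_c<3/2$ for every $\gamma>1$. In the limit, these two orders therefore disagree half of the time. This includes three populations that have drifted independently from one ancestor by neutral copying. The divergences reported in Ref. [1] at these orders lie well above the sampling floor, and we do not claim that their reversal is a sampling error. A reversal by itself, however, does not show that different dynamics acted on frequent and rare words.

*Agreement as evidence.* Chance agreement disappears as the database grows, but very slowly. The factor $(\log N)^{-3/8}$ decreases by only 23% between $N=10^6$ and $N=10^{12}$. Over a range that avoids $\alpha_c$, such as $2\le\alpha\le4$ when $\gamma>1$, chance agreement never disappears. Agreement across orders thus cannot replace a significance test.

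*Choosing the order after seeing the data.* The shape of a single-linkage or complete-linkage tree depends only on the ranking of the pairwise divergences. By Theorem 2(b), sufficiently long samples of one language produce every such shape at some order, with high probability.

## VI. Conclusions

We determined how often an entire divergence spectrum favors one of two equivalent pairs of texts. The probability decays as $(\log N)^{-3/8+o(1)}$, and the decay is produced by the orders near a single critical value. That value depends on the Zipf exponent and on the source of randomness, while the decay exponent depends on neither.

The result also applies outside linguistics. By the Proposition, a Dirichlet polynomial $\sum_{i\le N}\xi_ii^{-\sigma}$ has no zero in a given compact interval around $\sigma=1/2$ with probability $(\log N)^{-3/8+o(1)}$. This holds for any independent, identically distributed, symmetric, non-degenerate coefficients with all moments.

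Two questions remain open. First, we have not determined the factor hidden in the $o(1)$, so Eq. (9) is not a numerical p-value. Second, for sampled texts and intervals that reach $\alpha\le1/\gamma$, our results give only the upper bound.

## Appendix A: Proof of the Proposition

As in Ref. [5], we separate the sum into two edges and an approximately Gaussian bulk. Rescale so that $v_0=1$, and write $T=\log\ell$ and $\sigma=\operatorname{Re}z$.

For $0\le a\le b-1$ and $b\le\ell$, the *block* $[a,b]$ is the set of indices $e^a<i\le e^b$. Put

$$w_{a,b}(z)=(e^{-a\sigma}+e^{-b\sigma})\Big(|\sigma|+\frac1{b-a}\Big)^{-1/2}.$$

Comparison with an integral gives $\sum_{\rm block}i^{-1-2\sigma}\le Cw_{a,b}^2$. The Marcinkiewicz-Zygmund inequality and (H1) then give

$$\Big\|\sum_{\rm block}X_i(z)\Big\|_m\le C_mw_{a,b}(z)\le C_m\sqrt{b-a}\;W(z).\tag{A1}$$

### 1. A maximal inequality

**Lemma 1.** *Let $w$ be $W$ or some $w_{a,b}$, and let $m\ge1$. Let $G$ be a random analytic function with $\|G(z)\|_m\le w(z)$ for all $z\in\Omega$ such that $|\operatorname{Im}z|\le|\sigma|+1/\ell$. Then $\|\sup_{I_0}|G|/w\|_m\le CT^{1/m}$, where $C$ depends only on $I_0$ and $\Omega$.*

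*Proof.* Cover $I_0$ by $O(T)$ discs with centers $s_j\in I_0$ and radii $\delta(|s_j|+1/\ell)$. Fix $\delta\le1/4$ small enough that the closed discs of twice the radius lie in $\Omega$. They then lie in the region of the hypothesis.

Put $t=a$ if $s_j\ge0$ and $t=b$ otherwise, taking $(a,b)=(0,\ell)$ when $w=W$. On the doubled disc, $w(z)|e^{tz}|$ is constant up to a bounded factor.

By Cauchy's formula, the supremum of $|G(z)e^{tz}|$ on the smaller disc is at most twice its mean on the larger circle. So the supremum of $|G|/w$ on each disc has $L^m$ norm at most $C$. Summing the $m$-th powers proves the lemma. ∎

### 2. The bulk

Let $J=KT$, with $K$ a large constant. Let $F_{\rm bulk}$ be the sum over the block $[J,\ell-J]$, and put $F_{\rm edge}=F-F_{\rm bulk}$.

**Lemma 2.** *Given $\delta>0$, for all large $K$ there is a Brownian motion $B$, independent of the edge terms, such that with probability $1-O(1/\ell)$*

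$$\Big|F_{\rm bulk}(s)-\int_J^{\ell-J}e^{-su}\,dB_u\Big|\le\delta W(s)\quad\text{on }I_0.$$

*Proof.* We first freeze the coefficients at $s=0$. Let $S(u)=\sum_{e^J<i\le e^u}i^{-1/2}\xi_i(0)$. Skorokhod's embedding, on an enlarged space, gives $S(u)=B_{\tau(u)}$ with $\tau(J)=J$ and $B_J=0$. The increments of $\tau$ are independent, with means $\mathbb E\xi_i(0)^2/i$ and variances at most $C/i^2$.

By (H2), $\mathbb E\tau(u)=u+O(e^{-\kappa J})$ for $J\le u\le\ell-J$. By Kolmogorov's inequality, $\sup|\tau-\mathbb E\tau|\le e^{-J/4}$ except with probability $Ce^{-J/2}$. For large $K$ it follows that $\sup|\tau(u)-u|\le\ell^{-6}$ except with probability $1/\ell$.

The oscillation of $B$ over every interval of length $\ell^{-6}$ in $[J,\ell]$ is at most $\ell^{-2}$, except with probability $C\ell^7e^{-c\ell^2}$. Outside these events $|S(u)-B_u|\le\ell^{-2}$, and integration by parts gives

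$$\Big|\int_J^{\ell-J}e^{-su}\,d(S-B)\Big|\le3\ell^{-2}W(s).$$

It remains to bound $G(z)=\sum_{\rm bulk}i^{-1/2-z}[\xi_i(z)-\xi_i(0)]$. With $\Xi_i=\sup_\Omega|\xi_i|$, the Schwarz lemma gives $|\xi_i(z)-\xi_i(0)|\le C|z|\Xi_i$. By Chebyshev's inequality, except with probability $Ce^{-J}$,

$$\sum_{e^j<i\le e^{j+1}}\Xi_i^2/i\le C\quad\text{for all integers }j\in[J-1,\ell-J].$$

By symmetry we may multiply the $\xi_i$ by independent fair signs. Condition on the $\xi_i$ and assume the last display. In the region of Lemma 1, Khintchine's inequality gives

$$\|G(z)\|_m\le C\sqrt m\,|z|\,w_{J,\ell-J}(z)\le C\sqrt m\,(|\sigma|+1/\ell)^{1/2}e^{-J|\sigma|}W(z)\le C\sqrt{m/J}\;W(z),$$

with $C$ independent of $m$ and $K$. Take $m=T$. Lemma 1 and Markov's inequality give $|G|\le CK^{-1/2}W$ on $I_0$, except with probability $e^{-T}=1/\ell$. Now choose $K$ large. ∎

### 3. The edges

**Lemma 3.** *There is $c_1>0$, independent of $K$, such that $F_{\rm edge}\ge c_1W$ on $I_0$ with probability at least $\exp(-C\sqrt T\log T)$.*

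*Proof.* Put $\mu=\mu_0T^{1/4}$, with $\mu_0$ a large constant, and $k=\lceil\mu^2\rceil$. Let $A_i^\pm$ be the event that $\pm\xi_i\ge c_0$ on $I_0$. With probability at least $c_0^k$, all $A_i^+$ with $i\le k$ occur. The first $k$ terms then sum to at least $c$ on $I_0$.

The other edge terms form the blocks $[\log k,J]$ and $[\ell-J,\ell]$. We attach $X_\infty$ to the second. For either block $[a,b]$ put

$$h(u)=[1+\min(u-a,b-u)]^{-1/2},\qquad t_i=\mu\,i^{-1/2}h(\log i)\le1.$$

Let $\mathbb Q$ have density $\prod_{\rm block}[1+t_i(\mathbf 1_{A_i^+}-\mathbf 1_{A_i^-})]$ with respect to $\mathbb P$. Under $\mathbb Q$ the terms remain independent, and their absolute moments are at most doubled. The mean of the block sum is at least

$$2c_0^2\,\mu\sum_{\rm block}h(\log i)\,i^{-1-s}\ge c\mu\,w_{a,b}(s).$$

To check this for $s\ge0$, keep the indices with $\log i\le a+L$, where $L=\min(b-a,1+1/s)$. They contribute at least $c\sqrt L\,e^{-as}$ to the sum. For $s<0$, use the other end of the block.

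Under $\mathbb Q$ the centered block sum obeys Eq. (A1). By Lemma 1 with $m=4$, its modulus is at most $CT^{1/4}w_{a,b}$ on $I_0$ with $\mathbb Q$-probability at least $1/2$. For large $\mu_0$, the block sum is at least $w_{a,b}$ on this event.

By the Cauchy-Schwarz inequality, the event has $\mathbb P$-probability at least

$$\tfrac14\exp\Big(-\sum t_i^2\Big)\ge\exp(-C\mu^2\log J).$$

The three groups of terms are independent, and $w_{\ell-J,\ell}(s)\ge cV^{-s}$. This proves the lemma. ∎

### 4. Lower bound

Put $L=\ell-2J$. Up to a positive factor, the integral in Lemma 2 has the law of $Z(s)=\int_0^Le^{-su}dB_u$. For $s,s'>0$ the correlation of $Z$ is

$$\frac{2\sqrt{ss'}}{s+s'}\cdot\frac{1-e^{-(s+s')L}}{\sqrt{(1-e^{-2sL})(1-e^{-2s'L})}}\ \ge\ \frac{2\sqrt{ss'}}{s+s'},$$

and the right side is the correlation of $Y$. Fix $s_+>0$. Slepian's inequality and Eq. (8) give $\mathbb P(Z>0\text{ on }[1/L,s_+])\ge L^{-3/16-o(1)}$. By scaling, $\mathbb P(Z>0\text{ on }[0,1/L])$ is a positive constant. Time reversal gives the same bounds for negative $s$.

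All covariances of $Z$ are positive, so Slepian's inequality also allows us to multiply these bounds. Hence $\mathbb P(Z>0\text{ on }I)\ge\ell^{-\chi-o(1)}$.

This event is independent of the event in Lemma 3, which has probability $\ell^{-o(1)}$. Intersect the two, and remove the exceptional event of Lemma 2 with $\delta=c_1/2$. This proves Eq. (10).

### 5. Upper bound

Extend $B$ to $[0,\ell]$. The function $F_{\rm edge}$, and the Gaussian integrals over $[0,J]$ and $[\ell-J,\ell]$, have $L^m$ norms at most $C_m\sqrt J\,W$. Lemma 1 with a large fixed $m$, together with Lemma 2, shows that with probability $1-O(1/\ell)$

$$\Big|F(s)-\int_0^\ell e^{-su}dB_u\Big|\le\ell^\epsilon W(s)\quad\text{on }I_0.$$

For $u\le\ell/2$ set $B_u^+=B_u-B_0$ and $B_u^-=B_\ell-B_{\ell-u}$, and continue both with fresh independent increments. Through Eq. (7) they define independent copies $Y_\pm$ of $Y$.

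Let $\mathcal S=[\ell^{-1+\epsilon},\ell^{-3\epsilon}]$. With probability $1-O(1/\ell)$, for all $s\in\mathcal S$,

$$\Big|\int_0^\ell e^{-su}dB_u-Y_+(s)\Big|\le1,\qquad\Big|V^{-s}\int_0^\ell e^{su}dB_u-Y_-(s)\Big|\le1.$$

Indeed, outside an exponentially unlikely event, all the Brownian paths involved move by at most $\ell+u$ up to time $u$. Integration by parts then bounds both differences by $C\ell e^{-s\ell/2}$.

Outside the exceptional events, the event in Eq. (11) therefore forces $Y_\pm\ge-5\ell^\epsilon$ on $\mathcal S$. This holds for both signs if $0$ is interior to $I$, and for one sign if $0$ is an endpoint.

We remove the negative level by a change of drift, as in Ref. [11]. The drift $\varphi=15\ell^{-2\epsilon}\mathbf 1_{[0,\ell^{3\epsilon}]}$ raises $Y$ by more than $5\ell^\epsilon$ on $\mathcal S$, and $\int\varphi^2=225\ell^{-\epsilon}$. The Cameron-Martin formula, Hölder's inequality and Eq. (8) give

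$$\mathbb P(Y\ge-5\ell^\epsilon\text{ on }\mathcal S)\le e^{\frac T2\int\varphi^2}\,\mathbb P(Y>0\text{ on }\mathcal S)^{1-1/T}=\ell^{-\frac3{16}(1-4\epsilon)+o(1)}.$$

Independence of $Y_+$ and $Y_-$ proves Eq. (11).

### 6. Intervals that avoid zero

If $I\subset(0,\infty)$, require $A_i^+$ for all $i\le k$, with $k$ fixed. The remaining sum has $L^2$ norm at most $Ck^{-c}$ on a fixed neighborhood of $I$. By Cauchy's formula, so does its supremum on $I$. For large $k$, it is less than half the sum of the first $k$ terms with probability at least $1/2$.

If $I\subset(-\infty,0)$, tilt only the block $[\ell-1,\ell]$ as in Lemma 3, with $\mu$ a constant. Under $\mathbb Q$, the function $V^sF(s)$ has mean at least $c\mu$ on $I$. Its variance on a neighborhood of $I$ is bounded independently of $\mu$. For large $\mu$ it exceeds $1$ on $I$ with $\mathbb Q$-probability at least $1/2$, and hence with $\mathbb P$-probability at least $\frac14e^{-C\mu^2}$. ∎

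## Appendix B: Texts with independent counts

Here we prove Theorem 1 in cases (i) and (ii) with independent counts. Put $s=\gamma(\alpha-\alpha_c)$, $\beta=1/\gamma$ and $a=\operatorname{Re}\alpha$.

Let $I_0$ correspond to a compact interval of orders in $(\beta,\infty)$ that contains $\mathcal I$ and has $\alpha_c$ in its interior. Choose $\Omega$ so thin that $a>\beta$ and $c_\alpha\sum p_i^\alpha\ne0$ on its closure. Let $V=\lfloor\delta N^\beta\rfloor$, with $\delta$ a small constant. Then $\lambda_i$ exceeds a large constant for $i\le V$, and is bounded for $i>V$.

### 1. Decomposition

Let $D,M$ be the numerator and denominator of Eq. (2) for the counts of the first pair. Primes denote the second pair. Let $R(\alpha)$ be the true normalized divergence. Thus $R=0$ in case (i), and $R=\sum_{I^*}p_i^\alpha/\sum p_i^\alpha$ in case (ii), where $0<R<1$ for real $\alpha$. With $U=D-RM$,

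$$N^{\theta-\alpha}M\,\Delta=\underbrace{N^{\theta-\alpha}(U-U')}_{F}+\underbrace{N^{\theta-\alpha}\,U'\,\frac{M'-M}{M'}}_{E}.\tag{B1}$$

Write $U=\sum u_i$. If $x,y$ are the two counts at rank $i$, then $u_i=(1-R)m_\alpha(x,y)$ for a replaced rank, and $u_i=d_\alpha(x,y)-Rm_\alpha(x,y)$ otherwise.

Set $X_i=N^{\theta-\alpha}(u_i-u_i')$ and $X_\infty=\sum_{i>V}X_i$. The terms for different ranks are independent. Each is symmetric, since exchanging the two pairs reverses its sign.

### 2. Verification of (H1)–(H3)

Let $O_*(r)$ denote a random function whose supremum on $\Omega$ has $L^m$ norm at most $C_mr$ for every $m$. For $i\le V$, let $g^{(t)}$ be the standardized count of rank $i$ in text $t$. Then

$$\begin{aligned}
d_\alpha&=\lambda_i^{\alpha-1}\Big[\tfrac\alpha8(g^{(1)}-g^{(2)})^2+O_*(\lambda_i^{-1/2})\Big],\\
m_\alpha&=c_\alpha\lambda_i^\alpha+\lambda_i^{\alpha-1/2}\Big[\tfrac{\alpha c_\alpha}2(g^{(1)}+g^{(2)})+O_*(\lambda_i^{-1/2})\Big].
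\end{aligned}\tag{B2}$$

To justify this, factor out $\lambda_i^\alpha$ and put $\rho=(|g^{(1)}|+|g^{(2)}|)/\sqrt{\lambda_i}$. The two remainders are at most $C\rho^3(1+\rho)^C$ and $C\rho^2(1+\rho)^C$. This follows from Taylor's theorem when $\rho\le1/2$, and from polynomial growth otherwise. Equation (4) bounds their moments.

It follows that

$$\xi_i=(p_ii^\gamma)^{\alpha-\theta}\big[b_i(\alpha)\eta_i+O_*(\lambda_i^{-1/2})\big],\tag{B3}$$

where

$$\begin{aligned}
\text{(i)}\quad&b_i=\alpha/8,&&\eta_i=(g^{(1)}-g^{(2)})^2-(g^{(2)}-g^{(3)})^2,\\
\text{(ii)}\quad&b_i=\tfrac12\alpha c_\alpha(\mathbf 1_{i\in I^*}-R),&&\eta_i=g^{(1)}+g^{(2)}-g^{(3)}-g^{(4)}.
\end{aligned}$$

*(H1).* Equation (B3) gives the bound on $\xi_i$. For $i>V$, the counts are integers, so $|u_i|\le C(x+y)^C$ and $\mathbb E|u_i|^m\le C_m\lambda_i$. Since $\sum_{i>V}\lambda_i\le CV$, Rosenthal's inequality gives $\|X_\infty\|_m\le C_mN^{\theta-a}\sqrt V\le C_mV^{-\operatorname{Re}s}$.

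*(H2).* We have $\mathbb E\eta_i^2=2\mathbb Eg_i^4+6(\mathbb Eg_i^2)^2$ in case (i), and $\mathbb E\eta_i^2=4\mathbb Eg_i^2$ in case (ii). Decrease $\kappa$ if necessary. By Eqs. (3) and (4), $\mathbb E\xi_i(0)^2$ is a positive constant times $b_i(\alpha_c)^2$, up to $O(i^{-\kappa}+(i/V)^\kappa)$. Partial summation gives (H2), using the density of $I^*$ in case (ii).

*(H3).* On $I_0$, each $b_i$ has a fixed sign and is bounded away from zero. By symmetry and the Paley-Zygmund inequality, $\mathbb P(\pm\eta_i\ge c)\ge c$. The remainder in Eq. (B3) is as small as we wish when $\delta$ is small, so (H3) follows.

### 3. The normalization

Subtract from each term of $U'$ and $M'$ its value at the mean counts. These values sum to $0$ and to $\bar M=c_\alpha N^\alpha\sum p_i^\alpha$, respectively.

For $i\le V$, Eq. (B2) shows that the differences have means $O(\lambda_i^{a-1})$. Their standard deviations are $O(\lambda_i^{a-\theta})$ for $U'$ and $O(\lambda_i^{a-1/2})$ for $M'$. For $i>V$ they have means $O(\lambda_i+\lambda_i^a)$ and variances $O(\lambda_i)$. The terms of $M'-M$ are centered. Summing over ranks gives, up to logarithmic factors,

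$$\|U'\|_2\lesssim N^\beta+N^{a-\theta},\quad\|M'-M\|_2\lesssim N^{\beta/2}+N^{a-1/2},\quad\|M'-\bar M\|_2\lesssim N^\beta+N^{a-1/2}.\tag{B4}$$

Apply Cauchy's formula on $O(\log N)$ discs of radius $1/\log N$, followed by Markov's inequality. For any small $\epsilon'>0$, the three bounds then hold pathwise on all of $I_0$ with an extra factor $N^{\epsilon'}$, except with probability $O(N^{-\epsilon'})$. In particular, $M,M'\ge cN^a$ outside that event.

Now

$$\frac{(N^\beta+N^{a-\theta})(N^{\beta/2}+N^{a-1/2})}{N^a}=N^{\beta/2}\big(N^{\beta-a}+N^{(\beta-1)/2}\big)+N^{a-\theta}\big(N^{\beta/2-a}+N^{-1/2}\big).$$

All exponents in the parentheses on the right are negative, uniformly on $I_0$. Also, $N^{\theta-a}(N^{\beta/2}+N^{a-\theta})\le CW$. Hence

$$|E|\le N^{-c}\,W\text{ on }I_0,\quad\text{except with probability }O(N^{-c}).\tag{B5}$$

Equations (B1) and (B5), and the Proposition with $\epsilon\to0$, prove Theorem 1 for independent counts. ∎

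## Appendix C: Proof of Theorem 2

*Part (a).* Let $s_1>0>s_2$ correspond to the two orders. Write $F=F_1+F_2$, where $F_1$ contains the ranks $i\le\sqrt V$. By (H1), both $F_2(s_1)$ and $V^{s_2}F_1(s_2)$ tend to zero in probability. By Eq. (B5), so do $E(s_1)$ and $V^{s_2}E(s_2)$.

We use the Littlewood-Offord inequality of Erdős [12]. If $k$ of the numbers $|y_i|$ are at least $y$, then the sum $\sum\pm y_i$, with independent fair signs, falls in a given open interval of length $2y$ with probability at most $C/\sqrt k$.

By (H3) and Chebyshev's inequality, among any $k$ given coefficients at least $c_0k/2$ have modulus at least $c_0$, except with probability $C/k$. Applying this to the ranks $i\le k$ and to the ranks $V/2<i\le V$ gives

$$\mathbb P\big(|F_1(s_1)|<c_0k^{-1/2-s_1}\big)\le\frac C{\sqrt k},\qquad\mathbb P\big(|V^{s_2}F_2(s_2)|\le\epsilon\big)\le C\epsilon+\frac C{\sqrt V}.$$

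Let $V\to\infty$, and then let $k\to\infty$ and $\epsilon\to0$. With probability tending to one, the two verdicts are the signs of $F_1(s_1)$ and $F_2(s_2)$. These variables are independent and symmetric.

*Part (b), for independent counts.* Appendix B applies to any two distinct pairs $P,P'$ of texts, whether or not they share a text. The resulting functions satisfy $F_{P,P'}=F_{P,P_0}-F_{P',P_0}$ for a fixed reference pair $P_0$. Let $\mathbf F=(F_{P,P_0})_{P\ne P_0}$.

Fix distinct $e_1,\dots,e_r\in(1/2,1)$ and put $s_j=\ell^{-e_j}$. Then

$$2\sqrt{s_js_k}\sum_{i\le V}i^{-1-s_j-s_k}\longrightarrow\delta_{jk}.$$

By Eq. (B3) and Lyapunov's central limit theorem, the vectors $\sqrt{2s_j}\,\mathbf F(s_j)$ converge jointly to independent centered Gaussian vectors with a common covariance. This covariance is non-degenerate, because orthogonality of the mixed products gives

$$\operatorname{Var}\sum_{t<t'}k_{tt'}(g^{(t)}-g^{(t')})^2\ge4(\mathbb Eg^2)^2\sum_{t<t'}k_{tt'}^2$$

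for all real $k_{tt'}$.

Each strict ranking is a non-empty open cone, so it has limiting probability at least some $c>0$. The probability that it is missed at all $r$ points has upper limit at most $(1-c)^r$, and $r$ is arbitrary.

Since $s_j^{-1/2}\ge\ell^{1/4}$, we obtain a statement with a margin. With probability tending to one, every ranking occurs for $\mathbf F$ within the stated distance of $\alpha_c$, with all gaps exceeding $\ell^{1/5}$. By Eq. (B5), normalization does not change these rankings. ∎

## Appendix D: Texts of fixed length

Fix two ranks $j\ne k$. In case (ii), take $j\in I^*$ and $k\notin I^*$. For text $t$ put

$$G_t=N^{-1/2}\sum_{i\ne j,k}(x_i^{(t)}-\lambda_i),\qquad\nu=\lambda_j+\lambda_k.$$

Let $\Pi_\nu$ be the Poisson mass function of mean $\nu$. Relative to independent Poisson counts, the fixed-length law of the counts at ranks other than $j,k$ has density

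$$\psi=\prod_t\frac{\Pi_\nu(\nu-\sqrt N\,G_t)}{\Pi_N(N)}.$$

By Stirling's formula, $\psi\le C$. Moreover, $\psi\ge e^{-CH^2}$ whenever $\max_t|G_t|\le H$ and $1\le H\le T$.

### 1. Upper bound and Theorem 2(b)

The counts at ranks $j$ and $k$ are binomial, so Eq. (B2) applies to them and $X_j+X_k=O_*(1)$. In particular, $|X_j+X_k|\le\ell^\epsilon/2$ on $I_0$ except with probability $O(1/\ell)$. Since $\psi\le C$, Eqs. (B4) and (B5) still hold.

Delete the terms $j,k$ from $F$. Equation (11) and the last paragraph of Appendix C apply to the remaining Poisson sum, and $\psi\le C$ transfers them to fixed lengths. Their margins absorb the deleted terms. This proves the upper bounds in Theorem 1, and Theorem 2(b).

### 2. Lower bound

Work first with Poisson counts, again with the terms $j,k$ deleted. We claim that Eq. (10) remains true if we also require $\max_t|G_t|\le H$, where $H=T^{1/3}+1$.

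The part of $G_t$ from ranks above $e^J$ has variance $O(\ell^{-K(\gamma-1)})$. For large $K$, its modulus is therefore at most $1$ except with probability $O(1/\ell)$.

The other part is independent of the Brownian motion in Lemma 2. Its modulus exceeds $T^{1/3}$ with probability at most $2e^{-cT^{2/3}}$, which is negligible compared with the probability in Lemma 3. This proves the claim. If $0\notin I$, Chebyshev's inequality allows a constant $H$ instead.

Passing to fixed lengths reduces the probability by at most a factor $e^{-CH^2}$. Given the other counts, the $x_j^{(t)}$ are independent binomials with $\nu-\sqrt NG_t$ trials and success probability $\lambda_j/\nu$. Fix a large $C_1$. By Stirling's formula, with conditional probability at least $e^{-CH^2}$,

$$C_1H\le\frac{x_j^{(1)}-\lambda_j}{\sqrt N}\le2C_1H,\qquad\frac{|x_j^{(t)}-\lambda_j|}{\sqrt N}\le2H\quad(t>1).$$

On this event $x_k^{(1)}-\lambda_k\le-(C_1-1)H\sqrt N$, while $|x_k^{(t)}-\lambda_k|\le3H\sqrt N$ for $t>1$.

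For large $C_1$, both $b_j\eta_j$ and $b_k\eta_k$ are then at least $c$ on $I_0$. In case (i) this holds because both $\eta$'s are large and positive. In case (ii) it holds because $b_j,\eta_j>0$ and $b_k,\eta_k<0$. The Taylor remainders are $O(H^3/\sqrt N)$ on this event, so $X_j+X_k\ge0$ on $I_0$.

The total extra cost is $e^{-CH^2}$. This is $\ell^{-o(1)}$, and it is a constant when $0\notin I$. Removing the exceptional event in Eq. (B5) completes the proof of Theorem 1. ∎
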